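# A Quadratic-Time, Almost-Linear-Space Approximation Scheme for $W_p$ Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $W_p$-distance between two distributions supported on $n$ points of an arbitrary metric space, with masses given by $O(\log n)$-bit numbers. For every fixed $\varepsilon>0$ and every $p\in[1,\infty]$, we compute a $(1+\varepsilon)$-approximate transport plan in $O(n^2)$ time and $n^{1+o(1)}$ space simultaneously. For $p=\infty$ the plan is optimal. The algorithm is Las Vegas, and its time bound holds with probability at least $1-1/n$. The time is optimal up to a constant factor, and the space is within a factor $n^{o(1)}$ of what is needed to store a plan. The quadratic-time algorithm of Agarwal, Chubet, Raghvendra and Yao has approximation factor $4+\varepsilon$ and uses about $n^{3/2}$ space. Our main tool is an exact minimum-cost flow algorithm for networks whose zero-cost arcs are available only through a membership test.

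## 1 Introduction

Consider probability distributions $\mu$ and $\nu$ whose supports $A$ and $B$ are finite subsets of a metric space $(X,\mathsf d)$, and put $n=|A|+|B|$. A *transport plan* is a function $\sigma\colon A\times B\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. Its cost is

$$w_p(\sigma)=\Big(\sum_{a,b}\sigma(a,b)\,\mathsf d(a,b)^p\Big)^{1/p}\quad(1\le p<\infty),\qquad w_\infty(\sigma)=\max_{\sigma(a,b)>0}\mathsf d(a,b).$$

The smallest cost of a plan is $W_p(\mu,\nu)$. A plan is *$c$-approximate* if its cost is at most $c\,W_p(\mu,\nu)$.

We assume that all masses are multiples of $1/U$ for an integer $U=n^{O(1)}$. The metric is given by a read-only oracle with constant query time. We work on a RAM with $O(\log n)$-bit integer words. A distance occupies one cell, and comparisons, arithmetic and $p$-th powers on distances take constant time. Space means working memory. We write $\Delta$ for the spread of $A\cup B$.

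**Related work.** Lahn et al. (2025) gave an $O(\log n)$-approximation for constant $p$ in $O(n^2\log U\log\Delta\log n)$ time. The closest work to ours is that of Agarwal et al. (2026). For all $p\in[1,\infty]$, their Las Vegas algorithm finds a $(4+\varepsilon)$-approximate plan in time $O(n^2+(n^{3/2}\varepsilon^{-1}\log n\log\Delta)^{1+o(1)}\log U)$, using a spanner with about $n^{3/2}$ edges. Their $k$-level clustering lowers the space to about $n^{1+1/k}$ but raises the factor to $(4+\varepsilon)(k-1)$. In almost-linear space their factor is therefore unbounded. Andoni et al. (2026) obtain subquadratic approximation algorithms for metrics that support fast nearest-neighbor search.

General flow algorithms solve the transport problem in $n^{2+o(1)}$ or $n^2\log^{O(1)}n$ time (van den Brand et al., 2020; Chen et al., 2022; Haeupler et al., 2026), working with all $n^2$ arcs explicitly. For uniform masses, the algorithms of Hopcroft and Karp (1973) and Gabow and Tarjan (1989) run in linear space and about $n^{5/2}$ time. Assadi et al. (2022) use linear space and $O(n^2\varepsilon^{-1}\log^2n)$ time, with an additive error of $\varepsilon$ times the largest cost. Van den Brand, Song and Weng (2026) compute minimum-cost flows in about $n^{3/2}$ space with about $\sqrt n$ passes over the arcs.

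**Our results.** We improve the approximation factor and the space of Agarwal et al. together, and keep the quadratic running time.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1]$. For every $p\in[1,\infty]$, a Las Vegas algorithm computes a $(1+\varepsilon)$-approximate $W_p$ transport plan in $n^{1+o(1)}$ space and, with probability at least $1-1/n$, in $O(n^2)$ time. Neither bound depends on $p$ or $\Delta$.*

**Theorem 1.2.** *For $p=\infty$, an optimal plan can be computed within the same bounds.*

For $\varepsilon<1/2$ the time bound is optimal. If the distances are $1$ on a random perfect matching and $2$ elsewhere, the plan must put half of its mass on that matching, which requires $\Omega(n^2)$ queries.

Agarwal et al. show that a factor below $2$ for $W_\infty$ in $O(n^2)$ time would give an $O(n^2)$-time algorithm for bipartite perfect matching. Their reduction and Theorem 1.2 give such an algorithm, and it needs only $n^{1+o(1)}$ space beyond a read-only adjacency matrix.

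Theorem 1.1 is narrower than their theorem in two respects. They allow superpolynomial $U$, and the constant in our $O(n^2)$ grows as $\varepsilon^{-2}\log^2(2/\varepsilon)$.

Both theorems follow from a result on flows. A *hidden network* consists of:

- a set $V$ of $N$ nodes, with integer supplies $\beta\in\mathbb Z^V$ that sum to zero;
- a set $D$ of $O(N)$ *explicit* arcs with nonnegative integer costs $c$, such that $(V,D)$ is strongly connected;
- a set $E$ of *hidden* arcs of cost zero, given by a constant-time membership test.

Arcs have no capacities, and all costs and supplies are $N^{O(1)}$ in absolute value. A *flow* is a nonnegative function on the arcs with net outflow $\beta$. *Potentials* $y\in\mathbb R^V$ are feasible if $y_u-y_v\le c(u,v)$ on every arc. By duality, the minimum cost of a flow equals the maximum of $\beta\cdot y$ over feasible potentials, and both optima are attained at integral points.

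**Theorem 1.3.** *A Las Vegas algorithm computes an integral minimum-cost flow in a hidden network in $N^{1+o(1)}$ space and, with probability $1-O(N^{-3})$, in $O(N^2)$ time.*

**Overview.** The time bound lets us examine a typical pair of nodes only $O(1)$ times, and the space bound forces us to forget almost every answer. We keep a sparse set $H$ of hidden arcs and slightly more than $\log N$ ordered partitions of $V$. We repeatedly compute potentials that are feasible for $H$ and refine the partitions by cutting these potentials at random thresholds. Apart from a sparse sample, a pair is examined only at the moment when it has been put in the wrong order a prescribed number of times.

A supermartingale shows that every hidden arc of a fixed optimal flow keeps both ends in a common cluster. If the potentials are constant on clusters, they therefore satisfy all these arcs, and $H$ is already good enough. To reach this state with few flow computations, we choose potentials by maximizing random linear objectives. Either they split off many nodes, or their dual multipliers identify a few nodes whose arcs we can afford to read in full.

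Several ingredients come from earlier work. The sampling rule adapts Clarkson's (1995) reweighting, which Assadi (2024) applied to matchings. Larsen and Williams (2017) avoid rereading matrix entries by searching for the unread ones, and our search structure is a deterministic variant of one by Chan (2017). Random cuts at all scales are familiar from tree embeddings (Bartal, 1996). The random objectives are inspired by the cut-matching game (Khandekar et al., 2009), and the use of vertex orders by Bernstein et al. (2024). The metric reduction uses greedy nets (Gonzalez, 1985; Har-Peled and Mendel, 2006).

## 2 Ordered Clustering

Fix a hidden network with $N$ sufficiently large, and let $W=N^{O(1)}$ be a positive integer that bounds the costs and $\|\beta\|_1$. Logarithms are binary, $\tilde O$ hides powers of $\log N$, and *with high probability* means with probability $1-O(N^{-3})$. Set

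$$\gamma=\lceil\log\log N\rceil,\quad L=2\gamma^2,\quad M=L+2\gamma,\quad J=\lceil\log(MN^4W)\rceil,\quad \alpha=\frac1{24M}.$$

Let $T$ be the smallest even integer with $(J+1)(1+\alpha)^{1-T/2}\le\alpha$, and put $h=(J+1)T$. Then $T=O(\gamma^3)$ and $h=O(\gamma^3\log N)$. We also use an integer $\tau$ with $N^{1/\gamma}\le\tau\le N^{o(1)}$, which is fixed in Section 3.1.

We describe random choices by exact probabilities. Realizing each with $O(\log N)$ random bits changes the distribution of a run by at most $N^{-3}$ in total variation.

**Clusterings and refinement.** An *ordered clustering* is a partition of $V$ into clusters, together with a linear order on the clusters. We maintain $h$ of them: $T$ clusterings of each *scale* $1,2,4,\dots,2^J$. Each starts as the single cluster $V$. Clusters of different clusterings are regarded as distinct, and $r_C$ denotes the scale of cluster $C$.

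An ordered pair $e=(u,v)$ is *tied* in a clustering if $u$ and $v$ share a cluster. It is *reversed* if the cluster of $u$ comes after that of $v$. Let $R(e)$ be the number of clusterings in which $e$ is reversed.

For $y\in\mathbb R^V$, the operation $\mathrm{Refine}(y)$ treats every cluster $C$ as follows. Sort the values of $y$ on $C$. Cut each gap between consecutive values independently, with probability $1-\exp(-z/r_C)$ for a gap of length $z$. Replace $C$ by the resulting pieces, in increasing order of $y$.

Fix one largest piece of $C$, and say that the nodes of the other pieces *move*. A move at least halves the size of a node's cluster. Hence there are at most $\Lambda=hN\lceil\log N\rceil$ moves in total.

The next lemma is the reason the clusterings do not lose track of an optimal flow.

**Lemma 2.1.** *Let $x$ assign nonnegative integers with sum at most $NW$ to the ordered pairs. Consider an adaptively chosen sequence of calls $\mathrm{Refine}(y)$, each satisfying*

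$$\sum_{(u,v)}x(u,v)\,(y_u-y_v)\ge0 .$$

*With probability at least $1-N^{-3}$, the following holds at all times: if $R(e)<M$ for every $e$ in the support of $x$, then every such $e$ is tied in some clustering.*

*Proof.* Run each call during one unit of continuous time, cutting a gap of length $z$ in a cluster $C$ at rate $z/r_C$. Fix $e=(u,v)$, and let $w=|y_u-y_v|$ in the current call. A clustering of scale $r$ in which $e$ is tied separates $e$ at rate $w/r$. The separation is a reversal exactly when $y_u>y_v$.

Let $n_j$ be the number of clusterings of scale $2^j$ in which $e$ is not tied. Define $f(0)=0$, $f(i)=\min\{1,(1+\alpha)^{i-T/2}\}$ for $i\ge1$, and

$$Z_e=\max\Big\{1,\ \max_{0\le j\le J}2^jf(n_j)\Big\}.$$

Suppose $Z_e<2^J$. We first bound the rate of separations from below. For the least $j$ with $2^j>Z_e$, we have $2^j\le2Z_e$ and $n_j<T/2$. So $e$ is separated at rate at least $Tw/(4Z_e)$.

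Next we bound the drift of $Z_e$. A scale with $n_j=0$ contributes at most $(Tw/2^j)\cdot2^jf(1)$. By the choice of $T$, these scales together contribute at most $\alpha Tw$. A separation at a scale with $n_j\ge1$ raises $Z_e$ by at most $\alpha Z_e$, and only if $2^j>Z_e$. These scales contribute at most $\alpha Z_e\sum_{2^j>Z_e}Tw/2^j\le2\alpha Tw$. The drift of $Z_e$ is therefore at most $3\alpha Tw$.

Now consider $\varphi_e=(M-R(e))Z_e$ while $R(e)<M$ and $Z_e<2^J$. The growth of $Z_e$ contributes drift at most $3\alpha MTw=Tw/8$. If $y_u>y_v$, every separation also subtracts $Z_e$, which contributes at most $-Tw/4$. In both cases the drift of $\varphi_e$ is at most $-\frac T8(y_u-y_v)$.

Stop as soon as a pair in the support of $x$ has $R(e)=M$ or $Z_e=2^J$. By the hypothesis on $y$, the stopped process $\sum_ex(e)\varphi_e$ is a nonnegative supermartingale. Its initial value is at most $MNW$. A pair that is tied nowhere has $Z_e=2^J$, so if the conclusion fails, the process stops at a value of at least $2^J$. By the maximal inequality, this has probability at most $MNW/2^J\le N^{-3}$. $\square$

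### 2.1 Maintaining a Sparse Set of Arcs

We maintain a set $H$ of hidden arcs, initially empty. Whenever $R(e)$ rises to a value $\ell\le L$, we *test* $e$ independently with probability

$$\rho_\ell=N^{\ell/L-1}.$$

A test checks whether $e$ is a hidden arc and, if so, inserts it into $H$. Note that $\rho_L=1$.

Between calls, we allow the set of hidden arcs to shrink along a fixed list $E_1\supseteq E_2\supseteq\cdots$ of at most $N^{1/4}$ sets. Arcs that leave the current set are deleted from $H$.

A call $\mathrm{Refine}(y)$ is *admissible* if

- $y_u\le y_v$ for every $(u,v)\in H$, and
- $y_u-y_v\le2r_C/\tau^4$ for every cluster $C$ and every current hidden arc $(u,v)$ with $u,v\in C$.

**Lemma 2.2.** *In any adaptive sequence of at most $N$ admissible calls, with high probability every current hidden arc has $R(e)<M$ at all times, and only $\tilde O(N\tau)$ arcs are ever inserted into $H$.*

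There can be about $hN^2$ reversals, so we cannot afford to visit them all. A range-reporting structure lets us visit essentially only the pairs that must be tested.

**Lemma 2.3.** *With high probability, any $s\le N$ calls and their tests can be carried out in $O(N^2)+\tilde O(sN\tau)$ time, using $N^{1+o(1)}$ space in addition to $H$.*

Both lemmas are proved in Appendix B.1.

## 3 Algorithms for $W_p$ Optimal Transport

For networks given explicitly we use the following result of van den Brand et al. (2023, Theorem 1.1): *an integral minimum-cost flow in a network with $m$ arcs and polynomially bounded integer data can be computed deterministically in $m^{1+o(1)}$ time.* The space is then also $m^{1+o(1)}$. Potentials are obtained by a classical perturbation, proved in Appendix B.2.

**Lemma 3.1.** *Consider a strongly connected uncapacitated network with polynomially bounded integer supplies $\beta$ and nonnegative integer costs. One can form polynomially bounded integer supplies $\beta'$ such that any optimal flow for $\beta'$ yields integral optimal potentials for $\beta$, in time linear in its support.*

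### 3.1 Minimum-Cost Flow in a Hidden Network

Write $\mathrm{opt}(E')$ for the minimum cost of a flow on $D\cup E'$. We solve a nested sequence of decision problems in one run.

**Lemma 3.2.** *Let $s\le N^{1/4}$. Let $E_1\supseteq\dots\supseteq E_s$ be sets of hidden arcs, and let $G_1\ge\dots\ge G_s\ge0$ be integers of size $N^{O(1)}$. Call $i$ feasible if $\mathrm{opt}(E_i)<G_i$. With high probability, in $O(N^2)$ time and $N^{1+o(1)}$ space, we can find the last feasible index $i$ and an integral flow on $D\cup E_i$ of cost below $G_i$, or report correctly that no index is feasible.*

The algorithm has one phase for each $i=1,\dots,s$. In phase $i$ the current hidden set is $E_i$. The clusterings and $H$ are carried from phase to phase. Each phase also grows a set $F$ of *free* nodes, which is empty at its start.

**The linear program.** Let $H'$ consist of

- the arcs of $H$;
- the hidden arcs with both ends in $F$;
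- for each $u\in F$ and each cluster $C\ni u$, one hidden arc from $u$ to $C\setminus F$ and one from $C\setminus F$ to $u$, whenever they exist. We call these arcs *guards*.

Let $\mathcal K$ be the cone of all $y\in\mathbb R^V$ for which some $\theta\ge0$ satisfies

$$y_u-y_v\le\theta\,c(u,v)\ \text{ on }D,\qquad y_u\le y_v\ \text{ on }H',\qquad \beta\cdot y\ge\theta G_i. \tag{1}$$

Sums over $(v,C)$ below range over all clusters $C$ and all $v\in C\setminus F$.

A *random objective* $g$ is drawn as follows. For each cluster $C$ not contained in $F$, let $\pi_C$ be a uniformly random cyclic shift of a fixed listing of $C\setminus F$. With independent uniform signs $\xi_{v,C}$, put

$$g\cdot y=\sum_{(v,C)}\xi_{v,C}\,\frac{y_v-y_{\pi_C(v)}}{r_C}.$$

With one more variable $t_C$ for each such cluster, define

$$\mathrm{val}(g)=\max\big\{g\cdot y:\ y\in\mathcal K,\ \ |y_v-t_C|\le r_C\text{ for all }(v,C)\big\}. \tag{2}$$

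This program is feasible and bounded. Since $\mathcal K$ is a cone, an optimal dual solution gives multipliers $\lambda_{v,C}\ge0$ with

$$\sum_{(v,C)}\lambda_{v,C}=\mathrm{val}(g),\qquad g\cdot y\le\sum_{(v,C)}\lambda_{v,C}\frac{|y_v-t_C|}{r_C}\quad\text{for all }y\in\mathcal K\text{ and all }t. \tag{3}$$

Apart from the variable $\theta$ and the last constraint of (1), the program is the dual of a flow problem. Appendix B.2 uses this to prove the following.

**Lemma 3.3.** *If (2) has $m$ constraints, an optimal solution and multipliers satisfying (3) can be computed deterministically in $m^{1+o(1)}$ time.*

Choose $\tau=N^{o(1)}$, with $\tau\ge N^{1/\gamma}$, so that this time is $O(m\tau)$ for all $N\le m\le N^2$. Put $k=\tau^8$ and $\eta=2^{-18}/k$.

**A phase.** A phase repeats the following round. The constants in the $\Theta(\cdot)$ terms are sufficiently large.

1. Solve (2) for $\Theta(\log N)$ independent objectives. If one has $\mathrm{val}(g)\ge k$, take its optimal solution $y$, call $\mathrm{Refine}(y/\tau^4)$, and end the round.
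2. Otherwise, solve (2) for $\Theta(k^2\log N)$ new independent objectives. For each one with $\mathrm{val}(g)<k$, mark every node $v$ that has $\lambda_{v,C}\ge\eta/2$ for some $C$. Then add all marked nodes to $F$.

The rounds stop after Step 2 has been executed $\Theta(k^2\log N)$ times. Let $H^+$ consist of $H$ and all hidden arcs incident to $F$. We compute an optimal flow on $D\cup H^+$. If its cost is below $G_i$, it replaces the answer stored so far.

One objective marks at most $2k/\eta$ nodes. Hence $|F|=\tilde O(k^6)=N^{o(1)}$.

We first show that Step 1 refines only rarely.

**Lemma 3.4.** *Every call to $\mathrm{Refine}$ is admissible. With high probability there are $\tilde O(N/\tau^4)$ calls in all phases together.*

*Proof.* Let $y$ be the solution used in Step 1. The first condition of admissibility holds because $H\subseteq H'$. For the second, let $(u,v)$ be a hidden arc with both ends in $C$. We need $y_u-y_v\le2r_C$.

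If neither end is free, this follows from (2). If both are free, the arc lies in $H'$. If only $u$ is free, there is a guard $(u,v')$ with $v'\in C\setminus F$, and $y_u\le y_{v'}\le y_v+2r_C$. The remaining case is symmetric.

Now choose a node of $C\setminus F$ with median value $m_C$. Since $\pi_C$ is a permutation,

$$k\le g\cdot y\le2\sum_{(v,C)}|y_v-m_C|/r_C.$$

The call separates $v$ from the median node with probability $1-e^{-z}\ge z/2$, where $z=|y_v-m_C|/(\tau^4r_C)\le1$. The expected number of such separations is therefore at least $\tau^4/4$.

If the chosen largest piece of $C$ contains the median node, every separated node moves. Otherwise that piece lies strictly on one side of $m_C$, and at least half of $C\setminus F$ moves. So each call makes at least $\tau^4/8$ moves in conditional expectation.

There are at most $\Lambda$ moves in total. From any state, the expected number of remaining calls is thus at most $8\Lambda/\tau^4$. Applying Markov's inequality to $\lceil3\log N\rceil$ consecutive blocks of $\lceil16\Lambda/\tau^4\rceil$ calls proves the claim. $\square$

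We measure the progress of Step 2 by

$$Q(y)=\min_t\sum_{(v,C)}\Big(\frac{y_v-t_C}{r_C}\Big)^2.$$

For a fixed $y$, this quantity cannot increase when clusters split or $F$ grows.

**Lemma 3.5.** *In each round, with probability at least $1-N^{-5}$, either Step 1 refines, or Step 2 multiplies $Q(y)$ by at most $1-2^{-18}/k^2$ simultaneously for all $y$ in that round's cone $\mathcal K$.*

*Proof.* We first show that, for every fixed $y$,

$$\Pr\big[g\cdot y\ge\tfrac14\sqrt{Q(y)}\,\big]\ge\tfrac1{32}. \tag{4}$$

Let $m_C$ be medians as above, and let $Q'=\sum(y_v-m_C)^2/r_C^2\ge Q(y)$. Each $\pi_C(v)$ is uniform in $C\setminus F$. Hence $|y_v-y_{\pi_C(v)}|\ge|y_v-m_C|$ with probability at least $1/2$. The part of $Q'$ contributed by the terms for which this happens lies in $[0,Q']$ and has mean at least $Q'/2$. So with probability at least $1/3$,

$$S:=\sum_{(v,C)}(y_v-y_{\pi_C(v)})^2/r_C^2\ge Q'/4.$$

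Given the shifts, $g\cdot y$ is symmetric, has second moment $S$, and has fourth moment at most $3S^2$. By the Paley–Zygmund inequality, $g\cdot y\ge\sqrt S/2$ with probability at least $3/32$. This proves (4).

If $\Pr[\mathrm{val}(g)\ge k]>1/64$, then Step 1 refines with the stated probability. Assume otherwise, and define

$$\bar\lambda=\mathbb E_g\big[\lambda\cdot\mathbf 1\{\mathrm{val}(g)<k\}\big].$$

Then $\|\bar\lambda\|_1\le k$. Call $(v,C)$ *heavy* if $\bar\lambda_{v,C}\ge\eta$, and *light* otherwise. A random variable in $[0,k]$ with mean at least $\eta$ is at least $\eta/2$ with probability at least $\eta/(2k)$. So, with probability at least $1-N^{-5}$, Step 2 frees the node of every heavy pair. This event does not depend on any $y$.

Take any $y\in\mathcal K$. Let $t$ attain $Q(y)$, and put $z_{v,C}=|y_v-t_C|/r_C$. With probability at least $1/64$, the event in (4) occurs and $\mathrm{val}(g)<k$. By (3),

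$$\bar\lambda\cdot z\ge2^{-8}\sqrt{Q(y)}.$$

By the Cauchy–Schwarz inequality, the light pairs contribute at most $\sqrt{\eta k}\,\|z\|_2=2^{-9}\sqrt{Q(y)}$. The heavy pairs contribute at most $k\|z_{\rm heavy}\|_2$. Hence $\|z_{\rm heavy}\|_2^2\ge2^{-18}Q(y)/k^2$. Freeing the heavy nodes removes these terms from $Q(y)$. $\square$

*Proof of Lemma 3.2.* Abort the run if it reaches $N$ calls to $\mathrm{Refine}$. By Lemma 3.4, with high probability it does not. There are $O(N)$ rounds, so the conclusions of Lemmas 2.2, 2.3 and 3.5 hold throughout with high probability.

*Correctness.* A phase with an infeasible index never stores an answer. Let $i$ be the last feasible index, if there is one. Fix an integral acyclic optimal flow $x^*$ on $D\cup E_i$, and let $x$ be its restriction to the hidden arcs. The values of $x$ sum to at most $NW$.

If $(y,\theta)$ satisfies (1) in a phase $j\le i$, then

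$$\sum_{(u,v)} x(u,v)(y_u-y_v)=\beta\cdot y-\sum_{(u,v)\in D}x^*(u,v)(y_u-y_v)\ge\theta\big(G_j-\mathrm{opt}(E_i)\big)\ge0. \tag{5}$$

Thus Lemma 2.1 applies to phases $1,\dots,i$. During these phases the support of $x$ consists of current hidden arcs, which have $R(e)<M$ by Lemma 2.2. With high probability, then, every arc in the support of $x$ is tied in some clustering at the end of phase $i$.

Suppose that $\mathrm{opt}(H^+)\ge G_i$ at that time. Let $y$ be integral optimal potentials for $D\cup H^+$. Every set $H'$ used in the phase is contained in $H^+$. So $(y,1)$ satisfies (1) in every round of the phase.

Strong connectivity gives $|y_u-y_v|\le NW$, so $Q(y)=N^{O(1)}$ at the start of the phase. By Lemma 3.5, $Q(y)<4^{-J}/2$ at its end. Since $y$ is integral, it is then constant on $C\setminus F$ for every cluster $C$.

Consider an arc $(u,v)$ in the support of $x$. If it is incident to $F$, it belongs to $H^+$, and $y_u\le y_v$. Otherwise both ends lie in some $C\setminus F$, and $y_u=y_v$. So the left side of (5) is at most $0$. But (5) with $\theta=1$ and $j=i$ says that it is positive. This contradiction shows that phase $i$ stores a flow of cost below $G_i$.

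*Time and space.* By Lemma 2.2, each program (2) has $\tilde O(N\tau)$ constraints and is solved in $\tilde O(N\tau^2)$ time. The programs in rounds that refine take $\tilde O(N/\tau^4)\cdot\tilde O(N\tau^2)=o(N^2)$ time in total. By Lemma 2.3, the calls to $\mathrm{Refine}$ take $O(N^2)$ time. The other rounds and the final flow computation take $N^{1+o(1)}$ time per phase.

To maintain the guards, keep two pointers into $V$ for each free node and each clustering. Within a phase the sets $C\setminus F$ only shrink, so each pointer passes through $V$ once. This also takes $N^{1+o(1)}$ time per phase. With at most $N^{1/4}$ phases, the total time is $O(N^2)$. Everything stored, including $H^+$, has size $N^{1+o(1)}$. $\square$

*Proof of Theorem 1.3.* Maintain an integer interval containing $\mathrm{opt}(E)$, together with a flow whose cost is its upper end. Start with lower end $0$ and an optimal flow on $D$. Apply Lemma 3.2 with all $E_i=E$ and with $s=\lfloor N^{1/4}\rfloor$ evenly spaced thresholds descending from the upper end. This shortens the interval by a factor $\Omega(s)$. After $O(1)$ runs, each with fresh clusterings, we have an optimal flow with high probability.

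Do the same for the supplies $\beta'$ of Lemma 3.1, and obtain potentials $y$. In $O(N^2)$ time, check that $y$ is feasible on all arcs and that $\beta\cdot y$ equals the cost of the flow. A successful check certifies optimality. Restart if the check fails or a run exceeds its time or space budget. $\square$

### 3.2 An Exact Algorithm for $p=\infty$

*Proof of Theorem 1.2.* Take disjoint copies of $A$ and $B$, with supplies $U\mu$ and $-U\nu$. Add a hub, joined to every node in both directions by explicit arcs of cost $1$. Let $E(r)$ consist of the arcs $(a,b)\in A\times B$ with $\mathsf d(a,b)\le r$. Then $W_\infty(\mu,\nu)\le r$ if and only if $\mathrm{opt}(E(r))<1$. A flow of cost zero, divided by $U$, is a corresponding plan.

Maintain bounds $r^-<W_\infty(\mu,\nu)\le r^+$, initially $-1$ and $\infty$. Call a pair *active* if its distance lies strictly between them. In two passes over $A\times B$, count the active pairs and sample $s=\lfloor n^{1/4}\rfloor$ of them uniformly and independently. Sort their distances as $r_1\ge\dots\ge r_s$. Apply Lemma 3.2 with $E_i=E(r_i)$ and $G_i=1$, and update both bounds.

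The pairs that remain active are consecutive in sorted order and include no sampled pair. With high probability, their number is therefore smaller by a factor $\Omega(s/\log n)$. After $O(1)$ iterations no pair is active, and we hold a plan of cost $r^+=W_\infty(\mu,\nu)$.

To certify this, apply Theorem 1.3 to the arcs of length less than $r^+$, and check that the optimum is positive. Restart if the check fails or a budget is exceeded. $\square$

### 3.3 An Approximation Scheme for Finite $p$

We now use the triangle inequality to move all costs onto $O(n)$ explicit arcs. Put $\delta=\varepsilon/20$ and $P=A\cup B$.

**A hierarchy of groups.** Order $P$ by repeatedly choosing the point farthest from those already chosen. The *priority* $\mathrm{pr}(z)$ of a point is its distance to the earlier points, and is $\infty$ for the first point. For every $s\ge0$, each point lies within distance $s$ of a point of priority greater than $s$.

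Let the *parent* of a point $z$ of finite priority be a nearest point of priority greater than $2\,\mathrm{pr}(z)$. It lies within distance $2\,\mathrm{pr}(z)$ of $z$. The *$s$-leader* of $z$ is the first point of priority greater than $s$ on the chain of parents that starts at $z$. Priorities more than double along this chain, so the $s$-leader is within distance $4s$ of $z$.

A *group* is the set of all points with a given $s$-leader, for some $s\ge0$. Its *center* is that leader, which is its point of highest priority. The groups form a laminar family that contains the singletons, so they form a tree with $O(n)$ nodes. Let $\mathrm{rad}(S)$ be the largest distance from the center of $S$ to a point of $S$. Only $O(n)$ values of $s$ matter, so all of this can be computed in $O(n^2)$ time and $O(n)$ space.

For groups $S,S'$ with centers $z,z'$, put

$$\bar{\mathsf d}(S,S')=\mathrm{rad}(S)+\mathsf d(z,z')+\mathrm{rad}(S').$$

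This is an upper bound on every distance between $S$ and $S'$. If $\mathrm{pr}(z)$ is finite, the *lengths* of $S$ are the numbers $\mathrm{pr}(z)(1+\delta)^j$, for integers $j\ge0$, that do not exceed $4\,\mathrm{pr}(z)/\delta$. Otherwise $S$ has no lengths. Each group has $O(\delta^{-1}\log\delta^{-1})$ lengths.

**Lemma 3.6.** *For distinct $a,b\in P$ there are groups $S\ni a$ and $S'\ni b$, and a length $\ell$ of one of them, such that $\bar{\mathsf d}(S,S')\le\ell\le(1+18\delta)\,\mathsf d(a,b)$.*

*Proof.* Take the groups of $a$ and $b$ for $s=\delta\,\mathsf d(a,b)$. Their radii are at most $4s$. Hence their centers are distinct, and $\bar{\mathsf d}(S,S')\le(1+16\delta)\,\mathsf d(a,b)$. The center $z$ that comes later in the order satisfies

$$s<\mathrm{pr}(z)\le\bar{\mathsf d}(S,S')\le2\,\mathsf d(a,b)\le2\,\mathrm{pr}(z)/\delta.$$

So its group has a length between $\bar{\mathsf d}(S,S')$ and $(1+\delta)\bar{\mathsf d}(S,S')$. Finally, $(1+\delta)(1+16\delta)\le1+18\delta$. $\square$

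*Proof of Theorem 1.1.* By Theorem 1.2 we may assume $p<\infty$. Compute $\omega=W_\infty(\mu,\nu)$ and an optimal $W_\infty$ plan. Write $W_p=W_p(\mu,\nu)$. Some optimal $W_p$ plan $\sigma^*$ takes only values that are multiples of $1/U$. Therefore

$$\omega^p/U\le W_p^p\le\omega^p. \tag{6}$$

If $\omega=0$ or $(1+\varepsilon)^p\ge U$, the $W_\infty$ plan is $(1+\varepsilon)$-approximate by (6), and we return it. Assume otherwise.

*The network.* Discard all lengths with $\ell^p>U^2\omega^p$, and put $\zeta=\delta\omega^p/U$.

- Each group $S$ has nodes $S^\uparrow$ and $S^\downarrow$. Explicit arcs of cost zero lead up the tree among the $\uparrow$ nodes, down the tree among the $\downarrow$ nodes, and from $\{z\}^\uparrow$ to $\{z\}^\downarrow$ for each $z\in P$.
- Each length $\ell$ of $S$ has nodes $S^\uparrow_\ell$ and $S^\downarrow_\ell$, and explicit arcs $S^\uparrow\to S^\uparrow_\ell$ and $S^\downarrow_\ell\to S^\downarrow$ of cost $\lceil\ell^p/\zeta\rceil\le\lceil U^3/\delta\rceil$.
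- There are hidden arcs $S_\ell^\uparrow\to (S')^\downarrow$ and $(S')^\uparrow\to S_\ell^\downarrow$ whenever $\bar{\mathsf d}(S,S')\le\ell$.
- Node $\{a\}^\uparrow$ has supply $U\mu(a)$ for $a\in A$, and node $\{b\}^\downarrow$ has supply $-U\nu(b)$ for $b\in B$.
- A hub is joined to every node in both directions by explicit arcs of cost $U\lceil U^3/\delta\rceil+1$.

This is a hidden network with $n\le N=O(n\delta^{-1}\log\delta^{-1})$. We compute an optimal flow by Theorem 1.3.

*Cost analysis.* First we bound the cost of the flow. By (6), every pair used by $\sigma^*$ has $\mathsf d(a,b)^p\le U\omega^p$. Since $(1+18\delta)^p<U$, the length that Lemma 3.6 gives for this pair was not discarded. Routing $U\sigma^*$ through these lengths, and through the zero-cost arcs when $a=b$, gives a flow of cost at most

$$(U/\zeta)(1+18\delta)^pW_p^p+U.$$

This flow also costs less than one hub arc, so an integral optimal flow avoids the hub.

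Next we bound the cost of the plan. Every path from $\{a\}^\uparrow$ to $\{b\}^\downarrow$ that avoids the hub costs at least $\mathsf d(a,b)^p/\zeta$. Decomposing the optimal flow into paths and dividing by $U$ therefore gives a plan $\sigma$ with

$$w_p(\sigma)^p\le(1+18\delta)^pW_p^p+\zeta\le\big((1+18\delta)^p+\delta\big)W_p^p\le(1+\varepsilon)^pW_p^p.$$

*Extracting the plan.* Pass linked lists of (origin, amount) packets up the $\uparrow$ tree, concatenating them at each node. Each flow-carrying arc that leaves the tree, or leaves a node $S^\uparrow_\ell$, takes packets from the front of the list at its tail and splits at most one packet. Do the same with destinations in the $\downarrow$ tree, and pair the two lists on each arc that joins the two sides. This takes time linear in $N$ and the support of the flow, which is $n^{1+o(1)}$. $\square$

## 4 Conclusion

Quadratic time and almost-linear space together suffice for $(1+\varepsilon)$-approximate $W_p$ transport in every metric, and for exact $W_\infty$ transport. The algorithm relies on almost-linear-time flow solvers and is not intended to be practical. We do not know whether both bounds can be met deterministically, or by an exact algorithm for finite $p$.

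## References

- P. K. Agarwal, O. Chubet, S. Raghvendra, K. Yao. A scalable constant-factor approximation algorithm for $W_p$ optimal transport. ICLR, 2026.
- A. Andoni, M. Paez, K. Singal, T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.
- S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. SOSA, 2024.
- S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. SODA, 2022.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
- J. L. Bentley. Multidimensional divide-and-conquer. Commun. ACM, 1980.
- A. Bernstein, J. Blikstad, T. Saranurak, T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. FOCS, 2024.
- J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS, 2020.
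- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS, 2023.
- J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.
- T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. SoCG, 2017.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
- K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
- H. N. Gabow, R. E. Tarjan. Faster scaling algorithms for network problems. SIAM J. Comput., 1989.
- T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.
- B. Haeupler, Y. Jiang, T. Saranurak. Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556, 2026.
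- S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput., 2006.
- J. E. Hopcroft, R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. SIAM J. Comput., 1973.
- R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. J. ACM, 2009.
- N. Lahn, S. Raghvendra, E. Saarinen, P. Shirzadian. Scalable approximation algorithms for $p$-Wasserstein distance and its variants. ICML, 2025.
- K. G. Larsen, R. Williams. Faster online matrix-vector multiplication. SODA, 2017.

## A Range Reporting in Moderate Dimension

This section gives the data structure behind Lemma 2.3. As in Chan (2017), it is a lopsided k-d tree augmented with range trees on small sets of coordinates. We give a full proof because we need a worst-case bound with constant time per reported point.

**Lemma A.1.** *A set of $N$ points in dimension $h=O(\gamma^3\log N)$ can be preprocessed in $N2^{O(\gamma\sqrt{\log N})}$ time and space so that the $K$ points in an axis-parallel query box are reported in $O(N2^{-(\log N)^{1/3}}+K)$ time.*

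*Proof.* Append the negation of every coordinate. A query then has the form "$z_i\ge q_i$ for all $i$" in dimension $m=2h$. Put $w=\lfloor\sqrt{\log N}\rfloor$. By padding, we may assume $w\le m$.

*Construction.* We build a tree of depth $t=\lfloor\log N/(2\log(4m))\rfloor$. At an internal node with point set $S$, put $s=\lfloor|S|/(2m)\rfloor$. For $i=1,\dots,m$ in turn, remove the $s$ remaining points with smallest $i$-th coordinate, and call them $S_i$. Let $S_0$ be what is left, so $|S_0|\ge ms$. The children of the node are $S_1,\dots,S_m$ and $m$ parts of $S_0$ with at least $s$ points each.

By induction, every set in the tree has at least $N/(4m)^t\ge\sqrt N$ points, and $s\ge|S|/(4m)$. Each level is a partition of the points, so the tree has $\tilde O(\sqrt N)$ nodes.

For every set $I$ of at most $w$ coordinates, store a range tree (Bentley, 1980) on $S_0$ restricted to $I$. It has size $|S_0|\cdot O(\log N)^{w}$, and it answers a query in $O(\log N)^w$ time plus constant time per reported point. There are at most $(m+1)^w$ choices of $I$. This gives the preprocessing bound.

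*Query.* At an internal node, let $I$ be the set of indices $i$ for which $q_i$ exceeds the largest $i$-th coordinate in $S_i$. For $i\in I$, the child $S_i$ contains no answer. For $i\notin I$, every point of $S_0$ satisfies the $i$-th constraint.

If $|I|\le w$, report the answers in $S_0$ with the range tree for $I$, and recurse only on $S_1,\dots,S_m$. Otherwise, recurse on all children except the $S_i$ with $i\in I$. In either case at least $ws\ge w|S|/(4m)$ points are not passed down.

The visited leaves therefore hold at most

$$N\big(1-w/(4m)\big)^t\le N2^{-\Omega(\sqrt{\log N}/\gamma^4)}$$

points, each of which is checked in $O(m)$ time. The internal nodes take $N^{1/2+o(1)}+O(K)$ time. $\square$

## B Deferred Details

### B.1 Details from Section 2.1

We begin with the bounds on the reversal counts and on the size of $H$.

*Proof of Lemma 2.2.* In an admissible call, a current hidden arc is newly reversed in each clustering with probability at most $2/\tau^4$, independently across clusterings. It gains $2\gamma$ or more reversals with probability at most

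$$(2h/\tau^4)^{2\gamma}\le\tau^{-6\gamma}\le N^{-6}.$$

With high probability this happens for no arc and no call, and we assume so. A current hidden arc with $R(e)\ge L$ at the start of a call has been tested and lies in $H$, so it gains no reversal. Hence $R(e)<L+2\gamma=M$.

The calls depend on $H$, so we bound $|H|$ by a union bound over histories. A *history* records the number of calls and the times at which the hidden set changes. For each move, it also records the call, the clustering, the node, and the position of the node's new cluster. The pieces that do not move keep their relative order, so a history determines all clusterings at all times. There are at most $\Lambda$ moves, and hence $\exp(\tilde O(N))$ histories. Choose $\Gamma=\tilde O(N)$, with $\Gamma\ge N$, so that their number is at most $e^\Gamma/(LN^3)$.

For every pair $e$ and every $1\le\ell\le L$, draw in advance the coin that decides whether $e$ is tested when $R(e)$ reaches $\ell$. A fixed history determines two sets for each $\ell$:

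- $X_\ell$, the pairs whose count reaches $\ell$ while they are current hidden arcs;
- $Y_\ell$, the pairs that, while they are current hidden arcs, gain a reversal in a call that starts with $R(e)\ge\ell$.

If $\rho_\ell|Y_\ell|>\Gamma$, then all level-$\ell$ coins in $Y_\ell$ fail with probability at most $e^{-\Gamma}$. By a Chernoff bound, more than $2\rho_\ell|X_\ell|+\Gamma$ level-$\ell$ coins in $X_\ell$ succeed with probability at most $e^{-\Gamma}$. With high probability, neither event occurs for any history and any $\ell$.

In the actual history, all level-$\ell$ coins in $Y_\ell$ do fail, because an arc of $H$ gains no reversal in an admissible call. So $|Y_\ell|\le\Gamma/\rho_\ell$.

For $\ell>2\gamma$, the first paragraph gives $X_\ell\subseteq Y_{\ell-2\gamma}$. For $\ell\le2\gamma$, we use $|X_\ell|\le N^2$. In both cases,

$$\rho_\ell|X_\ell|\le N^{2\gamma/L}\,\Gamma=N^{1/\gamma}\,\Gamma\le\tau\Gamma.$$

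The number of insertions is therefore at most $3L\tau\Gamma=\tilde O(N\tau)$. $\square$

Next we show how to find the pairs that must be tested.

*Proof of Lemma 2.3.* Within a call, refine the clusterings one at a time, so that counts rise in steps of one. Sorting and cutting take $\tilde O(N)$ time. Consider the pairs newly reversed in the clustering just refined. For each $u$, their second endpoints form a contiguous range of the sorted old cluster.

*Levels below $L$.* Select each newly reversed pair independently with probability $\rho_{L-1}=N^{-1/L}$, skipping through the ranges by geometric random variables. Compute $R(e)$ for each selected pair in $O(h)$ time. If $R(e)=\ell<L$, test the pair with probability $\rho_\ell/\rho_{L-1}$. There are at most $hN^2$ reversals in total. With high probability, the selected pairs take $\tilde O(N^{2-1/L})=o(N^2)$ time.

*Level $L$.* Map each node to the vector of positions of its $h$ clusters, and build the structure of Lemma A.1. This takes $O(N\tau)$ time. Every newly reversed pair has an endpoint that just moved.

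For each moved node $u$ and each set $I$ of $L-1$ other clusterings, report the nodes $v$ such that

- $v$ lies in an earlier piece of the old cluster of $u$;
- the position of $v$ is less than that of $u$ in the clusterings of $I$;
- the position of $v$ is at least that of $u$ in all remaining clusterings.

This is a box query. For each moved node $v$ that precedes the unmoved piece of its old cluster, make the symmetric queries for nodes $u$ in that piece.

These queries report exactly the pairs whose count has just reached $L$, each once. Over all calls they therefore report at most $N^2$ pairs, and each is tested in constant time. The total number of queries is at most $2\Lambda h^L=N2^{O(\gamma^3)}$. By Lemma A.1, their cost apart from reporting is $o(N^2)$. $\square$

### B.2 Details from Section 3

We first recover potentials from a flow.

*Proof of Lemma 3.1.* Let the network have $N$ nodes and costs at most $W\ge1$, and fix a root $v_0$. Put $\beta'=3N^2W\beta+\beta^0$, where $\beta^0$ is $1-N$ at $v_0$ and $1$ elsewhere.

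The total supply of a node set $S$ is congruent to $|S|$ modulo $N$. It is therefore nonzero for every nonempty proper subset. So the support of every flow for $\beta'$ connects all nodes.

By complementary slackness, the support of an optimal flow determines the optimal potentials $y$ with $y_{v_0}=0$. They are integral and can be found by a graph search. Let $y'$ be integral optimal potentials for $\beta$ with $y'_{v_0}=0$. All entries of $y$ and $y'$ are at most $NW$ in absolute value. From $\beta'\cdot y\ge\beta'\cdot y'$ we get $\beta\cdot y\ge\beta\cdot y'-2/3$. By integrality, $y$ is optimal for $\beta$. $\square$

Finally, we reduce program (2) to flow computations by a standard Lagrangian search.

*Proof of Lemma 3.3.* Multiply $g$ by $2^J$ to make it integral, and undo this scaling at the end. Since $g$ and $\beta$ each sum to zero, we may fix one entry of $y$ to be $0$.

The constraint matrix is a totally unimodular matrix bordered by one row and one column with entries $N^{O(1)}$. Expanding along the border shows that all its subdeterminants are $N^{O(1)}$. Hence there is a bound $K=N^{O(1)}$ such that some optimal solution has $\theta=\theta_0<K$, and some optimal dual solution gives the constraint $\beta\cdot y\ge\theta G_i$ a multiplier $\kappa_0<K$.

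For $\theta,\kappa\in[0,K]$, let

$$\Psi(\theta,\kappa)=\max_{y,t}\ \big[g\cdot y+\kappa(\beta\cdot y-\theta G_i)\big],$$

where $(y,t)$ is subject to all the other constraints, with $\theta$ fixed. These are difference constraints. By duality,

$$\Psi(\theta,\kappa)=\min_f\ \big[\mathrm{box}(f)+\theta(c\cdot f-\kappa G_i)\big].$$

Here $f$ is a flow with supplies $g+\kappa\beta$ on the arcs of $D\cup H'$ and on two opposite arcs between $v$ and a node $t_C$ for each $(v,C)$. The term $\mathrm{box}(f)$ charges $r_C$ per unit on the latter arcs. At a rational point with $O(\log N)$ bits, we clear denominators and use the flow solver and Lemma 3.1. This gives $\Psi$, an optimal $f$ and an optimal $(y,t)$ in $m^{1+o(1)}$ time.

The function $\Psi$ is concave in $\theta$ and convex in $\kappa$, and

$$\Psi(\theta,\kappa_0)\le\mathrm{val}(g)\le\Psi(\theta_0,\kappa)\qquad\text{for all }\theta,\kappa. \tag{7}$$

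Consider the functions $\min_\kappa\Psi(\cdot,\kappa)$ and $\max_\theta\Psi(\theta,\cdot)$, and the restrictions of $\Psi$ obtained by fixing one argument at an $O(\log N)$-bit rational. Each is piecewise linear. Its epigraph or hypograph is a projection of a polyhedron whose matrix is totally unimodular apart from $O(1)$ polynomially bounded rows and columns. So its breakpoints are $O(\log N)$-bit rationals. Its least optimizer can thus be found exactly with $O(\log N)$ evaluations: bisect on a grid of spacing $N^{-O(1)}$, then round by continued fractions.

*Primal solution.* By nested search, find $\theta^*$ maximizing $\min_\kappa\Psi(\cdot,\kappa)$. Then find the least minimizer $\kappa^*$ of $\Psi(\theta^*,\cdot)$. By (7), the minimum is $\mathrm{val}(g)$, and $\kappa^*\le\kappa_0<K$.

Evaluate $\Psi(\theta^*,\cdot)$ on both sides of $\kappa^*$, closer to it than any other breakpoint. Both resulting solutions $(y,t)$ are optimal at $\kappa^*$. Their slopes $\beta\cdot y-\theta^*G_i$ are negative on the left and nonnegative on the right. The convex combination with slope zero is feasible for (2) and has objective value $\mathrm{val}(g)$. If $\kappa^*=0$, the right-hand solution alone has these properties.

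*Dual solution.* Symmetrically, find $\hat\kappa$ minimizing $\max_\theta\Psi(\theta,\cdot)$, and the least maximizer $\hat\theta\le\theta_0<K$ of $\Psi(\cdot,\hat\kappa)$. Combine the optimal flows on the two sides of $\hat\theta$ so that the slope $c\cdot f-\hat\kappa G_i$ is zero. If $\hat\theta=0$, use the right-hand flow. We obtain $f$ with $c\cdot f\le\hat\kappa G_i$ and $\mathrm{box}(f)=\mathrm{val}(g)$.

Let $\lambda_{v,C}$ be $r_C$ times the total flow on the two arcs between $v$ and $t_C$. These multipliers sum to $\mathrm{val}(g)$. For any $(y,\theta)$ satisfying (1) and any $t$, summing potential differences against $f$ gives

$$g\cdot y+\hat\kappa\,\theta G_i\le(g+\hat\kappa\beta)\cdot y\le\theta\,c\cdot f+\sum_{(v,C)}\lambda_{v,C}\frac{|y_v-t_C|}{r_C}.$$

Since $c\cdot f\le\hat\kappa G_i$, this is (3). The whole procedure uses $O(\log^2N)$ flow computations. $\square$
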